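# SUPERLINEAR CONVERGENCE AND MESH INDEPENDENCE OF AN ACTIVE-SET METHOD FOR PURELY STATE-CONSTRAINED ELLIPTIC CONTROL PROBLEMS WITH A REGULAR ACTIVE SET

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear-quadratic elliptic control problem with a pointwise upper bound on the state is considered in at most three dimensions. The data are smooth, and the active set is assumed to be the closure of a smooth open set, with a nondegeneracy condition on its boundary. A Lavrentiev-type regularization with parameter $\epsilon$ is shown to move this boundary outward by $2\sqrt\epsilon$, up to higher-order terms. Compensating for the shift allows $\epsilon$ to be decreased superlinearly, with one primal-dual active-set step for each value. The resulting method converges locally to the solution of the unregularized problem, in function space and with any prescribed q-order below $3/2$. For the finite difference Laplacian on a cube, an error $O(h^{3/2})$ is reached after $O(\log\log(1/h))$ linear solves, and down to this accuracy the iteration counts on different meshes differ by at most one. Without the compensation, the same parameter sequence fails in function space. Finally, a coarse-to-fine sweep with $\epsilon$ a large multiple of $h^2$ is shown to need a bounded number of unmodified steps per mesh.

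*Mathematics subject classification*: primary 49M15; secondary 65K15, 35R35.

*Keywords and phrases*: Active-set strategy, boundary layer, Lavrentiev regularization, mesh independence, state constraints, superlinear convergence.

## 1. Introduction

We study the optimal control problem

$$
\left.\begin{array}{ll}
\text{minimize} & J(y,u):=\dfrac12\|y-y_d\|_{L^2}^2+\dfrac\alpha2\|u\|_{L^2}^2\\[1mm]
\text{over} & (y,u)\in H_0^1(\Omega)\times L^2(\Omega),\\
\text{subject to} & Ay=u\quad\text{and}\quad y\le b\quad\text{in }\Omega,
\end{array}\right\}\tag{1.1}
$$

where $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded domain with boundary $\Gamma$, $\alpha>0$, and $A$ is a symmetric second-order elliptic operator. We write $(y^*,u^*)$ for the solution and $\mathscr A^*=\{y^*=b\}$ for its active set.

The multiplier of the state bound is only a measure [6]. For this reason the primal-dual active-set method [10] is not a Newton method in function space for (1.1), and its iteration counts grow under mesh refinement [4]. Papadopoulos and Hintermüller [20] recently observed that they are multiplied by a factor with every refinement. A standard remedy is the Lavrentiev regularization [19]. We use it in the form

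$$\epsilon u+y\le b+\epsilon Ab,\tag{1.2}$$

which is the usual one when $Ab=0$, for instance when $b$ is constant.

For fixed $\epsilon>0$, Hintermüller [9] proved that the active-set method converges locally superlinearly in function space and, under strict complementarity, at a mesh-independent linear rate. Semilinear equations are treated in [14]. These results give no control of the convergence radius as $\epsilon\downarrow0$, so they do not bound the work needed for (1.1). The paper [9] reports a substantial gain from coarse-to-fine sweeps, and it ends by proposing to tune $\epsilon$ and the mesh size together.

Related work includes path-following methods [11, 21], estimates for the length of the path [13], a sensitivity-based predictor for the Lavrentiev path [15], and error estimates that couple $\epsilon$ to the mesh [16]. The boundary of the active set is the unknown in the level set method of [12] and in the shape Newton approach of [7]. For control constraints, superlinear convergence of a path-following method is proved in [22]. To our knowledge, no method with one linear solve per step has been proved to converge superlinearly in function space to the solution of (1.1) itself.

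We give such a method for smooth data and a regular active set (Assumption 1). This is the case of an active set with interior, for which Bergounioux and Kunisch [5] determined the structure of the multiplier. Given an approximation $\mathscr E_k$ of $\mathscr A^*$, the method enlarges it by $2\sqrt{\epsilon_k}$, takes one ordinary active-set step for (1.2), and shrinks the new set by $2\sqrt{\epsilon_k}$. It then puts $\epsilon_{k+1}=\epsilon_k^\kappa$, where $1<\kappa<3/2$. If $\epsilon_0$ is small and $\mathscr E_0$ is within Hausdorff distance $\epsilon_0$ of $\mathscr A^*$, then

$$\|u^{k+1}-u^*\|_{L^2}\le C\|u^k-u^*\|_{L^2}^{\kappa}\qquad\text{for all }k.$$

A suitable $\mathscr E_0$ is obtained from the regularized problem for the single value $\epsilon_0$. For the finite difference Laplacian on a cube we prove strong mesh independence in the spirit of [2], down to tolerances of order $h^{3/2}$. These statements form Theorem 6.1.

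The proof combines a boundary layer expansion in the manner of [23] with a pointwise stability estimate. That estimate is uniform in $\epsilon$, in the mesh size, and over all measurable active sets near $\mathscr A^*$. We obtain it by the compactness method of Avellaneda and Lin [3], which was applied to rough boundaries in [17].

Section 2 describes the solution of (1.1), and Section 3 introduces the method. Section 4 contains the stability estimate, and Section 5 analyses a single step. The main theorem is proved in Section 6. Section 7 gives upper and lower bounds for the unmodified method.

## 2. First-order optimality system

Throughout, $y_d,b\in C^\infty(\bar\Omega)$, $b>0$ on $\Gamma$, and one of the following holds.

- **(S)** $\Gamma$ is smooth and $A=-\operatorname{div}(\mathsf a\nabla\,\cdot)$, where $\mathsf a$ is a smooth, bounded, symmetric and uniformly positive definite matrix field on $\mathbb R^n$.
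- **(C)** $\Omega=(0,1)^n$ and $A=-\Delta$.

The distance $\operatorname{dist}$ and the Hausdorff distance $d_H$ refer to the Riemannian metric $\mathsf a^{-1}$, which is Euclidean for $A=-\Delta$. Balls $B_R$ are always Euclidean. Constants $c,C>0$ may depend on the data and on the exponents $\beta,\kappa$ below. They never depend on $\epsilon$, the mesh size or the current active set.

By [6], there are an adjoint state $p^*=\alpha u^*$, vanishing on $\Gamma$, and a measure $\lambda^*\ge0$, supported in $\mathscr A^*$, with $Ap^*+\lambda^*+y^*=y_d$. We put

$$z^*=\alpha(y^*-b),\qquad q^*=p^*-\alpha Ab,\qquad g=y_d-b-\alpha A^2b.$$

Then

$$Az^*=q^*,\qquad Aq^*+\alpha^{-1}z^*+\lambda^*=g,\qquad z^*\le0.\tag{2.1}$$

**ASSUMPTION 1.** *The set $\mathscr A^*$ is the closure of a nonempty open set with $C^\infty$ boundary $\Sigma=\partial\mathscr A^*$, and $g>0$ on $\Sigma$.*

This assumption is in force from now on. The set $\mathscr A^*$ need not be connected, and the multiplier may vanish in parts of its interior.

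Let $\rho$ be the signed distance from $\Sigma$, positive outside $\mathscr A^*$. Fix $\rho_0>0$ such that $\{|\rho|\le4\rho_0\}$ is a tubular neighbourhood of $\Sigma$ contained in $\Omega$. Functions on $\Sigma$, such as $g_\Sigma=g|_\Sigma$, are extended as constants along the normal geodesics. In normal coordinates, $A$ is the sum of $-\partial_\rho^2-H\partial_\rho$, with $H$ smooth, and a tangential operator. Define $j>0$ by $2\partial_\rho j+Hj=0$ and $j|_\Sigma=1$. Then

$$A(j\phi)=j\,(-\partial_\rho^2\phi+\mathcal T\phi),\tag{2.2}$$

where $\mathcal T$ has smooth coefficients and contains no derivatives with respect to $\rho$.

**LEMMA 2.1.** *On $\mathscr A^*$ we have $z^*=q^*=0$ and $g\ge0$. In $\Omega\cap\{\rho\ge0\}$ the functions $z^*,q^*$ are smooth, and $z^*\le-c\rho^3$, $|q^*|\le C\rho$. There is a smooth function $m>0$ on $\Sigma$ such that, for $0\le\rho\le4\rho_0$,*

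$$q^*=j\Big(m\rho-\frac{g_\Sigma}2\rho^2+O(\rho^3)\Big),\qquad z^*=j\Big(-\frac m6\rho^3+\frac{g_\Sigma}{24}\rho^4+O(\rho^5)\Big).\tag{2.3}$$

*Here $O(\rho^i)$ stands for $\rho^i$ times a smooth function.*

**PROOF.** In the interior of $\mathscr A^*$, (2.1) gives $q^*=0$ and $g=\lambda^*\ge0$. Outside, $A^2z^*+z^*/\alpha=g$. Since $z^*\in H^2(\Omega)$, its Cauchy data on $\Sigma$ vanish. Hence $z^*$ is smooth up to $\Sigma$ from outside [1]. As $Aq^*$ is a measure, $q^*$ has no jump across $\Sigma$, so $q^*|_\Sigma=0$.

Put $Z=z^*/j$ and $Q=q^*/j$. By (2.2),

$$\partial_\rho^2Q=\mathcal TQ+Z/\alpha-g/j,\qquad \partial_\rho^2Z=\mathcal TZ-Q.$$

On $\Sigma$ we have $Z=\partial_\rho Z=Q=0$, and thus $\partial_\rho^2Q=-g_\Sigma$ and $\partial_\rho^2Z=0$. Therefore $\mathcal TZ=O(\rho^3)$, and (2.3) follows with $m=\partial_\rho Q|_\Sigma$. Since $z^*\le0$ and $g_\Sigma>0$, we must have $m>0$. Away from $\Sigma$ the two bounds hold because $q^*$ is bounded and $z^*$ is continuous and negative on $\bar\Omega\setminus\mathscr A^*$. □

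**REMARK 1.** Every smoothly bounded open set compactly contained in $\Omega$ occurs in Assumption 1, even with $b\equiv1$. Outside its closure, choose a smooth $z^*<0$ equal to $-\alpha$ near $\Gamma$ and to $-\rho^3+M\rho^4$ near $\Sigma$. For large $M$, the function $g=A^2z^*+z^*/\alpha$ is positive on $\Sigma$. Extend $g$ smoothly and positively to the inside, and put $y_d=1+g$. Then (2.1) holds with $\lambda^*\ge0$.

## 3. Primal-dual active-set method

We treat the continuous and the discrete problem together. For $h=0$ let $\Omega_h=\Omega$ and $A_h=A$, with solutions in $H^2(\Omega)\subset C(\bar\Omega)$. In case (C) we also admit $h>0$ with $1/h\in\mathbb N$. Then $\Omega_h=\Omega\cap h\mathbb Z^n$, $A_h$ is the $(2n+1)$-point difference operator, and integrals are sums with weight $h^n$. In both cases $\|\cdot\|$ is the norm of $L^2(\Omega_h)$, and inclusions between active sets are understood within $\Omega_h$. We write

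$$\ell=\sqrt\epsilon,\qquad 0<\epsilon\le1.$$

Substitute $y=b+z/\alpha$, $u=Ab+v/\alpha$ and $p=q+\alpha Ab$. The optimality system for the constraint (1.2), see [9, Theorem 2.2], becomes

$$A_hz=v,\quad A_hq+\alpha^{-1}z+\lambda=g\quad\text{in }\Omega_h,\qquad (z,q)=-\alpha(b,Ab)\quad\text{on }\Gamma,\tag{3.1}$$

with $v=q-\epsilon\lambda$, $\lambda=\max(0,w)$ and $w=q/\epsilon+z/\epsilon^2$. For $h>0$ this defines our discretization, which is the standard one if $b$ is constant. Note that $\alpha(u-u^*)=v-q^*$.

An *active-set step* with a measurable set $\mathscr A\subset\Omega_h$ solves the linear system (3.1) with

$$w=\epsilon^{-1}q+\epsilon^{-2}z,\qquad\lambda=\chi_{\mathscr A}w,\qquad v=q-\epsilon\lambda,\tag{3.2}$$

and returns the set $\Phi_\epsilon(\mathscr A)=\{w>0\}$. This is one iteration of [9, Algorithm 2]. Observe that $v=-z/\epsilon$ on $\mathscr A$ and $v=q$ elsewhere.

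**ALGORITHM 1** (Active-set method with dilation and erosion).

(i) Choose $\kappa\in(1,3/2)$, $K>0$, $\epsilon_0\ge(Kh)^2$ with $0<\epsilon_0<1$, and a nonempty set $\mathscr E_0\subset\Omega$. Put $k=0$.

(ii) Put $\mathscr A_k=\{x\in\Omega_h:\operatorname{dist}(x,\mathscr E_k)\le2\sqrt{\epsilon_k}\}$.

(iii) Take one active-set step with $\epsilon_k$ and $\mathscr A_k$. Let $u^k$ be its control, and let $\mathscr B_k=\Phi_{\epsilon_k}(\mathscr A_k)$.

(iv) Put $\mathscr E_{k+1}=\{x\in\Omega_h:\operatorname{dist}(x,\Omega_h\setminus\mathscr B_k)\ge2\sqrt{\epsilon_k}\}$ and $\epsilon_{k+1}=\max(\epsilon_k^\kappa,(Kh)^2)$. Increase $k$ by one and go to (ii).

The analysis uses four standard properties of $A_h$. They hold uniformly in $h$, for radii $R$ larger than a fixed multiple of $h$.

**(P1)** $A_h$ is symmetric. Both $A_h$ and $1+\epsilon A_h$ obey the weak and strong maximum principles.

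**(P2)** If $\phi|_\Gamma=0$, then $\|\phi\|_\infty\le C\|A_h\phi\|$. If $\phi$ is supported in a ball $B_R\Subset\Omega$, the constant can be replaced by $CR^{2-n/2}$. If $\phi$ is supported in $\{\rho\le3\rho_0\}$, its second differences along the axes with step $r$ have norm at most $Cr^2\|A_h\phi\|$. Here $r\in h\mathbb N$ if $h>0$.

**(P3)** If $\eta\ge0$ is a smooth cut-off function at scale $R$, supported in $B_{3R/4}$, then

$$\int\eta\phi A_h\phi\ge c\int\eta|\nabla_h\phi|^2-CR^{-2}\|\phi\|_{B_R}^2,$$

$$\|[A_h,\eta]\phi\|^2\le CR^{-2}\|\phi\|_{B_R}\big(R^{-2}\|\phi\|_{B_R}+\|A_h\phi\|_{B_R}\big).$$

**(P4)** If $A_h\phi=0$ in $B_R(x)$, then $|\nabla_h\phi(x)|\le CR^{-1}\|\phi\|_\infty$.

Here $[A_h,\eta]\phi=A_h(\eta\phi)-\eta A_h\phi$. For $h=0$ see [8]. For $h>0$, $|\nabla_h\phi|^2$ is half the sum of the squared forward and backward difference quotients. Then (P2) follows by Fourier expansion, since $n\le3$. Property (P3) follows from the product rule and $A_h(\phi^2)=2\phi A_h\phi-2|\nabla_h\phi|^2$. For (P4) see [18, Section 1.7].

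Errors will satisfy the system

$$A_hz=v+f_1,\quad A_hq+\alpha^{-1}z+\lambda=f_2\quad\text{in }\Omega_h,\qquad z=q=0\quad\text{on }\Gamma,\tag{3.3}$$

again with (3.2). Since $\lambda(z+\epsilon v)=0$, its solutions obey

$$vq+z\lambda=v^2,\qquad q+\epsilon A_hq=v+\epsilon(f_2-z/\alpha).\tag{3.4}$$

**LEMMA 3.1.** *For every measurable $\mathscr A$ the active-set step is well defined, and (3.3) has a unique solution, with*

$$\|z\|_\infty+\epsilon\|q\|_\infty\le C(\|f_1\|+\|f_2\|).$$

**PROOF.** Test the two equations in (3.3) with $q$ and $z$, and the second identity in (3.4) with $q$. This gives

$$\|v\|^2+\alpha^{-1}\|z\|^2=(f_2,z)-(f_1,q),\qquad\|q\|\le\|v\|+\epsilon\|f_2-z/\alpha\|.\tag{3.5}$$

Hence $\|z\|+\|v\|+\|q\|\le C(\|f_1\|+\|f_2\|)$. By (3.3) and (3.4), the same bound holds for $\|A_hz\|+\epsilon\|A_hq\|$, and (P2) applies. Existence follows from the Fredholm alternative. System (3.1) reduces to (3.3) on subtracting $-\alpha(b,Ab)$. □

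The next identities are special to the Lavrentiev regularization. In the interior of $\mathscr A$ (for $h>0$, at nodes whose stencil lies in $\mathscr A$) we have $z=-\epsilon v$ and $q=v+\epsilon w$. There (3.1) factors into two equations that obey the maximum principle:

$$(1+\epsilon A_h)v=0,\qquad(1+\epsilon A_h)w=g+\Big(\frac1\epsilon+\frac\epsilon\alpha\Big)v.\tag{3.6}$$

## 4. Uniform stability

Fix $\beta\in(0,1/3]$. In this section $\ell$ and $h/\ell$ are sufficiently small, and $\mathscr A$ is any measurable set with

$$\{\rho\le0\}\subset\mathscr A\subset\{\rho\le7\ell\}.$$

We measure the right-hand side of (3.3) by

$$F=|f_1|+\epsilon|f_2|\quad\text{on }\{\rho\le7\ell\},\qquad F=|f_1|+|f_2|\quad\text{elsewhere}.$$

**PROPOSITION 4.1.** *If $F\le N_1\ell e^{-|\rho|/(2\ell)}+N_2$ with numbers $N_1,N_2\ge0$, then the solution of (3.3) satisfies*

$$\|v\|\le C(N_1\ell^{3/2}+N_2),\qquad |z|+\epsilon|q|\le C(N_1\ell+N_2\ell^{-\beta})(\ell+|\rho|)^2.\tag{4.1}$$

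**PROOF.** (1) *A Poincaré inequality.* For $\phi$ supported in $\{\rho\le3\rho_0\}$ we claim that

$$\|\phi\|_{\{\rho\le7\ell\}}\le C\|\phi\|_{\{\rho\le0\}}+C\epsilon\|A_h\phi\|.\tag{4.2}$$

Take $r\in[C_0\ell,2C_0\ell]$, a multiple of $h$ if $h>0$, where $C_0$ is large and fixed. Since $|\nabla\rho|\ge c$ near $\Sigma$, for every $x$ with $0<\rho(x)\le7\ell$ there is a signed coordinate vector $\mathbf e$ with $\rho(x-r\mathbf e)\le0$ and $\rho(x-2r\mathbf e)\le0$. Now $\phi(x)$ equals $2\phi(x-r\mathbf e)-\phi(x-2r\mathbf e)$ plus a second difference. Thus (4.2) follows from (P2).

(2) *A global estimate.* Apply (4.2) to $z$ times a fixed cut-off function equal to one on $\{\rho\le\rho_0\}$. As $z=-\epsilon v$ on $\{\rho\le0\}$, we get $\|z\|_{\{\rho\le7\ell\}}\le C\epsilon(\|v\|+\|F\|)$. Consequently

$$|(f_2,z)|\le C\|F\|(\|z\|+\|v\|+\|F\|).$$

From (3.5), arguing as in Lemma 3.1, we obtain

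$$\|v\|+\|q\|+\|z\|_\infty+\epsilon\|q\|_\infty\le C\|F\|\le C(N_1\ell^{3/2}+N_2).\tag{4.3}$$

This contains the first assertion.

(3) *A local energy estimate.* Let $x_0\in\Sigma$ and $\ell\le R\le R_0$, where $R_0\le1$ is fixed so that $B_{R_0}(x_0)\subset\{|\rho|\le\rho_0\}$ for all such $x_0$. Write

$$[\phi]_R=R^{-n/2}\|\phi\|_{B_R(x_0)},\qquad Z(R)=R^{-2}[z]_R,\qquad E(R)=Z(R)+[v]_R+[q]_R.$$

Let $\eta$ be as in (P3), with $\eta=1$ on $B_{2R/3}$. Testing the second equation of (3.3) with $\eta z$ and using (3.4) gives

$$\int\eta\,(v^2+z^2/\alpha)=\int\eta\,(f_2z-f_1q)-(q,[A_h,\eta]z).$$

Put $X=E(R)+[F]_R$. By (P3), the commutator has normalized norm at most $C\sqrt{Z(R)X}$. Hence (4.2), applied to $\eta z$, yields $R^{-n/2}\|\eta z\|_{\{\rho\le7\ell\}}\le C\epsilon X$. Therefore

$$[v]_{2R/3}^2\le CX\big(\sqrt{Z(R)X}+[F]_R\big).$$

Next test the second identity in (3.4) with $\tilde\eta q$, where $\tilde\eta$ is supported in $B_{2R/3}$ and equals one on $B_{R/2}$. By (P3),

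$$[q]_{R/2}\le C\big((\ell/R)E(R)+[v]_{2R/3}+Z(R)+[F]_R\big).$$

Young's inequality now gives a constant $c_0>0$ such that

$$E(R/2)\le\tfrac12E(R)+C\big(Z(R)+[F]_R\big)\qquad\text{if }\ell\le c_0R.\tag{4.4}$$

(4) *Compactness.* We claim that there is a constant $C_1$ with the following property. For every $\theta\in(0,1)$ there exists $\sigma\in(0,R_0]$ such that

$$Z(r)\le C_1\big(E(R)+\sigma^{-1}[F]_R\big)\qquad\text{if }\ell/\sigma\le R\le\sigma,\quad\theta R\le r\le R.\tag{4.5}$$

For large $C_1$ only $r\le R/4$ needs attention. Suppose that (4.5) fails for some $\theta$ along a sequence $\sigma\to0$, along which $\epsilon,h,\mathscr A,x_0,R,r,f_1,f_2$ may all vary. Normalize the bracket in (4.5) to one, and rescale:

$$\tilde z=R^{-2}z(x_0+R\,\cdot),\qquad\tilde v=v(x_0+R\,\cdot),\qquad\tilde q=q(x_0+R\,\cdot).$$

Grid functions are regarded as piecewise constant. The three sequences are bounded in $L^2(B_1)$, while $R$, $\ell/R$, $h/R$ and $[F]_R$ tend to zero. By (P3) and the Kolmogorov–Riesz theorem, $\tilde z$ is precompact in $L^2_{\rm loc}(B_1)$.

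Pass to a subsequence along which $x_0$ and $r/R$ converge, $\tilde z$ converges locally strongly, and $\tilde v,\tilde q$ converge weakly. Call the limits $z_\infty,v_\infty,q_\infty$. Let $A_\infty$ be the operator with coefficients frozen at the limit point, and let $\nu$ be the outer normal to $\mathscr A^*$ there. Testing with smooth functions, we find:

- $A_\infty z_\infty=v_\infty=q_\infty$ in $B_1$, by (3.3) and (3.4);
- $z_\infty=0$ where $x\cdot\nu<0$, because $\tilde z=-(\ell/R)^2\tilde v$ on the rescaled active set;
- $A_\infty q_\infty=0$ where $x\cdot\nu>0$, because $\lambda=0$ on $\{\rho>7\ell\}$.

Thus $z_\infty\in H^2_{\rm loc}(B_1)$ solves $A_\infty^2z_\infty=0$ in a half ball, with zero Cauchy data on the flat part. Boundary regularity [1] gives $|z_\infty(x)|\le C|x|^2$ in $B_{1/2}$, with $C$ independent of $\theta$. By strong convergence, $\limsup Z(r)$ is bounded by a constant independent of $\theta$. This is a contradiction once $C_1$ exceeds that constant.

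(5) *Iteration.* Take $\theta$ to be a power of $1/2$, and decrease $\sigma$ so that $\sigma\le\min(c_0\theta,\theta^{n/2})$. Iterating (4.4) and inserting (4.5), we get

$$E(\theta R)\le C_2\big(E(R)+\sigma^{-1}[F]_R\big)\qquad\text{for }\ell/\sigma\le R\le\sigma,$$

with $C_2$ independent of $\theta$. Fix $\theta$ so that $C_2\theta^\beta\le1/2$, and put $M=N_1\ell^{1+\beta}+N_2$. By hypothesis,

$$[F]_R\le C\big(N_1\ell(\ell/R)^{1/2}+N_2\big)\le CMR^{-\beta}.$$

It follows that $(\theta R)^\beta E(\theta R)\le\frac12R^\beta E(R)+CM$. For $\sigma\le R\le R_0$, (4.3) gives $E(R)\le CM$. Induction and inclusion of balls therefore yield

$$E(R)\le CMR^{-\beta}\qquad\text{for }\ell\le R\le R_0.$$

By (P2) and (P3), $\sup_{B_{R/2}}|\phi|\le C([\phi]_R+R^2[A_h\phi]_R)$. We apply this to $z$ and $\epsilon q$, using (3.3) and (3.4), and obtain

$$|z|+\epsilon|q|\le CMR^{2-\beta}\le CM\ell^{-\beta}R^2\qquad\text{in }B_{R/2}(x_0).$$

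For $x$ near $\Sigma$, choose $x_0$ nearest to $x$ and $R=\ell+2|x-x_0|$. For the remaining $x$, use (4.3). □

Two further kinds of right-hand side have a smaller effect than their size suggests. We write $d_\Gamma$ for the distance from $\Gamma$.

**LEMMA 4.2.** (a) *Let $2\le t\le4$, and let $\delta\ge h/\ell$ be positive and sufficiently small. If $F\le G\chi_S$ with a number $G$ and $S=\{|\rho-t\ell|\le\delta\ell\}$, then (4.1) holds with $N_1=G\delta/\ell$ and $N_2=0$.*

(b) *If $h>0$ and $F\le h^2d_\Gamma^{-2-\beta}\chi_{\{\rho\ge3\rho_0\}}$, then (4.1) holds with $N_1=0$ and $N_2=h^{2-\beta}$.*

**PROOF.** (a) Let $\xi_i$ solve $A_h\xi_i=f_i$ in $T=\{|\rho-t\ell|<2\ell\}$ with zero Dirichlet data. Let $\psi$ be the even function with $\psi(3\ell)=0$ and $-\psi''=\chi_{[-2\delta\ell,2\delta\ell]}+\delta$. On $[-3\ell,3\ell]$ we have $|\psi'|\le5\delta\ell$ and $0\le\psi\le15\delta\epsilon$. In $T$,

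$$A_h\big(\psi(\rho-t\ell)\big)\ge\tfrac12(\chi_S+\delta)-C\delta\ell\ge\tfrac12\chi_S.$$

For $h>0$ we have used that a second difference quotient is an average of the second derivative over points within distance $h\le\delta\ell$. By comparison,

$$\|\xi_1\|_\infty+\epsilon\|\xi_2\|_\infty\le CG\delta\epsilon.$$

Let $\eta$ be a cut-off function at scale $\ell$, equal to one for $|\rho-t\ell|\le\ell/2$ and to zero for $|\rho-t\ell|\ge\ell$. The pair $(\eta\xi_1,\eta\xi_2)$ obeys the asserted bounds. The pair $(z-\eta\xi_1,q-\eta\xi_2)$ solves (3.3) with a right-hand side that consists of commutators and zero-order terms and is supported in $T$. By (P4), it satisfies $F\le CG\delta$. Proposition 4.1 applies.

(b) Now let $A_h\xi_i=f_i$ in $\Omega_h$, with $\xi_i|_\Gamma=0$. Comparison with a multiple of

$$\sum_{k=1}^n\big(\psi(x_k)+\psi(1-x_k)\big),\qquad\psi(r)=h^2\big(h^{-\beta}-(r+h)^{-\beta}\big),$$

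gives $\|\xi_i\|_\infty\le Ch^{2-\beta}$. Argue as in (a), with $\eta=0$ for $\rho\le\rho_0$ and $\eta=1$ for $\rho\ge2\rho_0$. □

## 5. Asymptotics of a single step

**DEFINITION 1.** *A measurable set $\mathscr A$ is $(\tau,\delta)$-aligned if*

$$\{\rho\le(2+\tau-\delta)\ell\}\subset\mathscr A\subset\{\rho\le(2+\tau+\delta)\ell\}.$$

No regularity of $\mathscr A$ is required. For $0\le\tau\le2$ we put

$$t=2+\tau,\qquad s=\rho/\ell-t,\qquad s_0=-\tau/(1+\tau).$$

All constants below are uniform in $\tau$ and $\delta$.

We first construct an approximate solution $(\hat z,\hat q)$ of (3.1) for the active set $\{s\le0\}$. Let $\zeta(\rho)$ be a cut-off function equal to one for $|\rho|\le\rho_0$ and to zero for $|\rho|\ge2\rho_0$. Let $\zeta_1(s)$ be one that equals one for $s\le1/2$ and zero for $s\ge1$. On $\Sigma$ define

$$U=2m(t-1)\ell-g_\Sigma(t^2-2t+2)\epsilon,\qquad V=mt\ell-g_\Sigma(t^2/2+1)\epsilon.$$

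For $s\le0$ we set

$$\hat z=-\epsilon\zeta jUe^s,\qquad\hat q=\epsilon g+\zeta j(V-Us/2)e^s,\tag{5.1}$$

and for $s>0$ we set

$$\hat z=z^*+\zeta\,(\gamma_0+\gamma_1\ell s),\qquad\hat q=q^*+\zeta_1\,(\gamma_2+\gamma_3\ell s).\tag{5.2}$$

The functions $\gamma_i$ on $\Sigma$ are determined by requiring that $\hat z,\hat q\in C^1(\Omega)$. We write $\hat w=\hat q/\epsilon+\hat z/\epsilon^2$.

**LEMMA 5.1.** *For small $\ell$ the following hold.*

(a) *The residual of $(\hat z,\hat q)$ in (3.1)–(3.2), for $h=0$ and $\mathscr A=\{s\le0\}$, satisfies $F\le C(\tau+\ell)\epsilon$.*

(b) *For $|s|\le1$ we have $\ell|\hat w|\le C(\tau+|s|+\ell)$.*

(c) *For $\rho\ge0$ we have*

$$-\operatorname{sign}(s-s_0)\,\ell\hat w\ge\big(c|s-s_0|-C(\tau+\ell)\ell\big)(1+|s|)^2.$$

**PROOF.** The definitions of $U$ and $V$ give

$$\epsilon g_\Sigma+V=mt\ell-\tfrac12g_\Sigma t^2\epsilon,\qquad V-\tfrac12U=m\ell-g_\Sigma t\epsilon,\qquad V-U=-m\tau\ell+g_\Sigma(\tfrac12\tau^2-1)\epsilon.\tag{5.3}$$

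Compare the values and normal derivatives of (5.1) and (2.3) at $\rho=t\ell$. The first two identities in (5.3), together with $g-jg_\Sigma=O(\ell)$, show that

$$\gamma_2=O(\ell^3),\qquad\gamma_3=O(\ell^2).$$

In the same way,

$$\gamma_0=m(t^3/6-2t+2)\ell^3+O(\ell^4),\qquad\gamma_1=\tfrac12m\tau^2\ell^2+O(\ell^3).$$

These estimates also hold after tangential differentiation.

(a) For $s\le0$ we have

$$\hat w=g+\epsilon^{-1}\zeta j(V-U-Us/2)e^s.\tag{5.4}$$

Where $\zeta=1$, (2.2) gives

$$A\hat z-(\hat q-\epsilon\hat w)=-\epsilon j(\mathcal TU)e^s=O(\ell^3),$$

$$A\hat q+\hat z/\alpha+\hat w-g=\epsilon Ag+j(\mathcal TV-s\,\mathcal TU/2)e^s+\hat z/\alpha=O(\ell).$$

The terms caused by $\zeta$ are exponentially small. Thus $F\le C\ell^3$ for $s\le0$.

For $s>0$ the pair $(z^*,q^*)$ solves the equations exactly. The corrections in (5.2) contribute $O((\tau+\ell)\epsilon)$ to both equations, and an additional $O(\ell)$ to the second one where $s\le1$. This last term carries the weight $\epsilon$ in $F$.

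(b), (c) Define

$$\omega(s)=\begin{cases}(\tau+(1+\tau)s)e^s,&s\le0,\\ \tau+(1+2\tau)s+ts^2/2+s^3/6,&s\ge0.\end{cases}$$

On any fixed range $-t\le s\le s_1$, formulas (5.4), (5.2) and (2.3) give $\partial_s(\ell\hat w)=-m\omega'(s)+O(\ell)$. At $s=0$, the third identity in (5.3) gives

$$\ell\hat w=-m\tau+\ell(g-jg_\Sigma)+O(\tau\ell)=-m\tau+O((\tau+\ell)\ell).$$

Since $|s|\le|s-s_0|+\tau$, it follows on this range that

$$\ell\hat w=-m\omega(s)+O\big(\ell|s-s_0|+(\tau+\ell)\ell\big).$$

This proves (b). It also proves (c) for $s\le s_1$, because $\omega(s)/(s-s_0)\ge e^{-4}$. Finally, for $s\ge s_1$ with $s_1$ large and fixed, Lemma 2.1 gives

$$\epsilon^2\hat w\le-c\rho^3+C\epsilon\rho\le-\tfrac12c\rho^3.\qquad\square$$

The next theorem shows that, near the solution, the active-set step is governed by a scalar map that does not depend on the data.

**THEOREM 5.2.** *Let Assumption 1 hold and let $\beta\in(0,1/3]$. There are $\delta_0\in(0,1)$ and $C_*\ge1$ with the following property. Suppose that*

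$$0\le\tau\le2,\qquad\max(\ell^{1-\beta},h/\ell)\le\delta\le\delta_0,$$

*and that $\mathscr A$ is $(\tau,\delta)$-aligned. Then*

$$\Phi_\epsilon(\mathscr A)\quad\text{is}\quad\Big(\frac{\tau^2}{1+\tau},\ C_*(\tau+\delta)\delta\Big)\text{-aligned},$$

*and the control computed in the step satisfies*

$$c\,\epsilon^{3/4}\le\|u-u^*\|\le C\epsilon^{3/4}.\tag{5.5}$$

**PROOF.** (1) *The residual.* Let $(z,q)$ be the result of the step. Then $(\hat z-z,\hat q-q)$ solves (3.3). Its right-hand side is the residual of Lemma 5.1(a) plus the following terms.

The sets $\mathscr A$ and $\{s\le0\}$ differ only within $S=\{|s|\le\delta\}$. By Lemma 5.1(b), this contributes a term with

$$F\le C(\tau+\delta)\ell\,\chi_S.\tag{5.6}$$

If $h>0$, there are also the truncation errors $(A_h-A)\hat z$ and $(A_h-A)\hat q$. On $\{s=0\}$ we evaluate $A$ from the side $s<0$. We distinguish three regions.

- *In $S$.* The third derivatives of $\hat z$ and $\epsilon\hat q$ are bounded on either side of $\{s=0\}$. As these functions are $C^1$, the jumps of their Hessians are controlled by the jumps of $A\hat z$ and $\epsilon A\hat q$. By Lemma 5.1(a) and (b), these are $O((\tau+\delta)\ell)$. Since $h\le\delta\ell$, the truncation errors obey (5.6).
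- *In $\{\rho<3\rho_0\}\setminus S$.* No stencil crosses $\{s=0\}$. Bounding the fourth derivatives in (5.1) and (5.2) gives $F\le Ch^2(\ell^{-1}e^{-|\rho|/(2\ell)}+1)$.
- *In $\{\rho\ge3\rho_0\}$.* Here $(\hat z,\hat q)=(z^*,q^*)$. By odd reflection, $y^*$ and $p^*$ are of class $C^{1,1-\beta}$ up to $\Gamma$. Subtracting affine Taylor polynomials and applying interior estimates to (2.1), we find $|D^4z^*|+|D^4q^*|\le Cd_\Gamma^{-2-\beta}$. Hence $F\le Ch^2d_\Gamma^{-2-\beta}$. At nodes with $d_\Gamma=h$ this follows directly from the $C^{1,1-\beta}$ bound.

By Proposition 4.1, Lemma 4.2 and linearity, the difference $(\hat z-z,\hat q-q)$ obeys (4.1) with

$$N_1=(\tau+\delta)\delta,\qquad N_2=(\tau+\ell)\epsilon+h^{2-\beta}.$$

Since $\beta\le1/3$ and $\ell\le\delta$, we have

$$N_2\ell^{-1-\beta}\le(\tau+\ell)\ell^{1-\beta}+\delta^{2-\beta}\ell^{1-2\beta}\le2N_1,\qquad N_2\le C\ell^{5/3}.$$

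Let $\hat v=\hat q-\epsilon\chi_{\mathscr A}\hat w$. We conclude that

$$\ell^{-3}|z-\hat z|+\ell|w-\hat w|\le CN_1(1+|s|)^2,\qquad\|v-\hat v\|\le C(\delta+\ell^{1/6})\ell^{3/2}.\tag{5.7}$$

(2) *The sign of $w$ for $\rho\ge0$.* Note that $(\tau+\ell)\ell\le N_1$. By (5.7) and Lemma 5.1(c), there is a constant $C_*$ such that, in $\{\rho\ge0\}$,

$$w>0\quad\text{for }s\le s_0-C_*N_1,\qquad w<0\quad\text{for }s\ge s_0+C_*N_1.$$

Moreover, $t+s_0=2+\tau^2/(1+\tau)$.

(3) *The sign of $w$ for $\rho<0$.* Let $\delta_0$ be small. On $\{0\le\rho\le\ell\}$ we have $w>0$ by step (2). There we also have $-\hat z\ge c\ell^3$, so $v=-z/\epsilon>0$ by (5.7). The equations (3.6) hold in $\{\rho<0\}$. The first gives $v\ge0$ there. Since $g\ge0$ on $\mathscr A^*$, the second and the strong maximum principle give $w>0$. This proves the alignment.

(4) *The control.* By (5.1), (5.2) and Lemma 2.1, $|\hat v-q^*|\le C\ell e^{-|\rho|/(2\ell)}$ everywhere, and $\hat v-q^*\ge c\ell$ for $-\ell\le\rho\le0$. Hence $\|\hat v-q^*\|$ lies between two positive multiples of $\ell^{3/2}$. For small $\delta_0$, (5.5) follows from (5.7). □

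## 6. Superlinear convergence and mesh independence

We can now prove the main result.

**THEOREM 6.1.** *Let Assumption 1 hold and let $1<\kappa<3/2$. Let $h=0$, or let $h>0$ in case (C). There are positive constants $K,\bar\epsilon,\underline c,\bar c$, independent of $h$, with the following property. If*

$$(Kh)^2\le\epsilon_0\le\bar\epsilon,\qquad d_H(\mathscr E_0,\mathscr A^*)\le\epsilon_0+3h,\tag{6.1}$$

*then the iterates of Algorithm 1 satisfy, for every $k\ge0$,*

$$d_H(\mathscr E_k,\mathscr A^*)\le\epsilon_k+3h,\qquad\underline c\,\epsilon_k^{3/4}\le\|u^k-u^*\|\le\bar c\,\epsilon_k^{3/4}.\tag{6.2}$$

*In particular:*

(a) *For $h=0$, the controls converge to $u^*$ in $L^2(\Omega)$, and*

$$\|u^{k+1}-u^*\|\le C\|u^k-u^*\|^\kappa.$$

(b) *For every $\mathrm{tol}>0$ there is an integer $k_*$, independent of $h$ and $\mathscr E_0$, such that the first index with $\|u^k-u^*\|\le\mathrm{tol}$ is $k_*$ or $k_*+1$ whenever $\bar c(Kh)^{3/2}\le\mathrm{tol}$. As $\mathrm{tol}\downarrow0$, we have $k_*=O(\log\log(1/\mathrm{tol}))$.*

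(c) *For $h>0$, the error is at most $\bar c(Kh)^{3/2}$ after $O(\log\log(1/h))$ linear solves.*

**PROOF.** Choose $\beta\in(0,1/3]$ with $2\beta<3-2\kappa$. Assume that the first estimate in (6.2) holds for some $k$, and put

$$\ell=\sqrt{\epsilon_k},\qquad\delta=\ell^{1-\beta}+3h/\ell.$$

Since $h/\ell\le1/K$, we have $\delta\le\delta_0$ when $K$ is large and $\bar\epsilon$ is small. Moreover,

$$|\operatorname{dist}(x,\mathscr E_k)-\max(0,\rho(x))|\le\epsilon_k+3h\le\delta\ell.$$

Thus $\mathscr A_k$ is $(0,\delta)$-aligned. Theorem 5.2 gives the second estimate in (6.2), as well as

$$\{\rho\le2\ell-d\}\subset\mathscr B_k\subset\{\rho\le2\ell+d\},\qquad d=C_*\delta^2\ell.$$

For $K\ge18C_*$ and small $\bar\epsilon$,

$$d\le2C_*\ell^{3-2\beta}+18C_*h^2/\ell\le\epsilon_k^\kappa+h.$$

We claim that

$$\{\rho\le-d\}\subset\mathscr E_{k+1}\subset\{\rho\le d+2h\}.\tag{6.3}$$

The first inclusion holds because $\rho$ is $1$-Lipschitz. For the second, note that $\mathscr E_{k+1}\subset\mathscr B_k$, and let $x\in\mathscr B_k$ with $\rho(x)>d+2h$. If $h=0$, follow the outward normal from $x$ for a length slightly less than $2\ell$. If $h>0$, follow it for the length $2\ell-h$ and pass to a nearest node, which is less than $h$ away. In both cases we reach a point of $\Omega_h\setminus\mathscr B_k$ at distance less than $2\ell$ from $x$. Hence $x\notin\mathscr E_{k+1}$, which proves (6.3).

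Every point of $\mathscr A^*$ is within distance $d+2h$ of a point of $\Omega_h$ with $\rho\le-d$. Therefore

$$d_H(\mathscr E_{k+1},\mathscr A^*)\le d+2h\le\epsilon_{k+1}+3h,$$

and (6.2) follows by induction.

We have $\epsilon_k=\max(\hat\epsilon_k,(Kh)^2)$ with $\hat\epsilon_k=\epsilon_0^{\kappa^k}$. This gives (a) and (c). For (b), let $k_*$ be the first index with $\underline c\,\hat\epsilon_k^{3/4}\le\mathrm{tol}$. By (6.2), no earlier iterate meets the tolerance. If $\bar\epsilon$ is so small that $\bar c\,\bar\epsilon^{3(\kappa-1)/4}\le\underline c$, then $\bar c\,\hat\epsilon_{k_*+1}^{3/4}\le\mathrm{tol}$. Hence the iterate $k_*+1$ meets it. □

The same estimates give a version of the local convergence results of [9] that is uniform in $\epsilon$. It also provides a starting set for Algorithm 1. We use the norm

$$|w|_*=\sup_{\Omega_h}\,(1+|\rho|/\ell)^{-2}|w|.$$

**THEOREM 6.2.** *Let the hypotheses of Theorem 5.2 hold with $\tau=0$ and with $\delta_0$ sufficiently small. Put $\mathscr A^0=\mathscr A$ and $\mathscr A^{i+1}=\Phi_\epsilon(\mathscr A^i)$. Let $w^i$ be computed with $\mathscr A^i$, and let $w_\epsilon$ belong to the solution of the regularized optimality system. Then $w^i\to w_\epsilon$, with*

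$$|w^{i+1}-w_\epsilon|_*\le C\delta\,|w^i-w_\epsilon|_*,$$

*and the set $\{w_\epsilon>0\}$ is $(0,C_*\delta^2)$-aligned.*

**PROOF.** If $C_*\delta_0\le1$, all sets $\mathscr A^i$ are $(0,\delta)$-aligned. The difference of the iterates $i+1$ and $i$ solves (3.3) for the set $\mathscr A^{i+1}$, with

$$f_1=-\epsilon r^i,\qquad f_2=-r^i,\qquad r^i=(\chi_{\mathscr A^{i+1}}-\chi_{\mathscr A^i})w^i.$$

The function $r^i$ is supported in $\{|\rho-2\ell|\le\delta\ell\}$. For $i\ge1$, exactly one of $w^i,w^{i-1}$ is positive wherever $r^i\ne0$. Hence $|r^i|\le|w^i-w^{i-1}|$, and Lemma 4.2(a) gives

$$|w^{i+1}-w^i|_*\le C\delta\|r^i\|_\infty\le C\delta\,|w^i-w^{i-1}|_*.$$

For small $\delta_0$, the same lemma now shows that $(z^i,q^i)$ converges uniformly. Since $\lambda^i-\max(0,w^i)=-r^i\to0$, the limit solves the optimality system.

That system has only one solution. Indeed, the difference $(\dot z,\dot v,\dot\lambda)$ of two solutions satisfies

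$$\|\dot v\|^2+\|\dot z\|^2/\alpha=-(\dot\lambda,\dot z+\epsilon\dot v)\le0,$$

because $\lambda=\max(0,w)$ and $z+\epsilon v=\epsilon^2\min(0,w)$ are both nondecreasing in $w$. Then $(1+\epsilon A_h)\dot q=0$, so $\dot q=0$ as well.

The set $\bar{\mathscr A}=\{w_\epsilon>0\}\cup\{\rho\le(2-\delta)\ell\}$ is $(0,\delta)$-aligned, and $\max(0,w_\epsilon)=\chi_{\bar{\mathscr A}}w_\epsilon$. Theorem 5.2 applied to $\bar{\mathscr A}$ gives the last assertion. Repeating the contraction estimate with $r=(\chi_{\mathscr A^{i+1}}-\chi_{\bar{\mathscr A}})w_\epsilon$, for which $|r|\le|w^i-w_\epsilon|$, gives the rate. □

**REMARK 2.** For $h=0$ and $\delta=\ell^{1-\beta}$, the theorem places the boundary of the regularized active set at

$$\rho=2\sqrt\epsilon+O(\epsilon^{3/2-\beta}).$$

Neither the curvature of $\Sigma$ nor the density $g$ produces a term of order $\epsilon$. This cancellation is the source of the exponent $3/2$ in Theorem 6.1.

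**REMARK 3.** Condition (6.1) can be met without knowing $\mathscr A^*$. Solve the regularized problem for one fixed, sufficiently small $\epsilon_0\ge(Kh)^2$, and apply the erosion in step (iv) to $\{w_{\epsilon_0}>0\}$. By Theorem 6.2 and the proof of (6.3), the result is an admissible set $\mathscr E_0$.

## 7. Comparison with the unmodified method

**7.1. Coarse-to-fine sweep.** Consider case (C), with $h_k=2^{-k}h_0$ and $\epsilon_k=(Kh_k)^2$. On the coarsest mesh we take the exact set $\{w_{\epsilon_0}>0\}$. On each later mesh, a node is initially active if a chosen nearest node of the preceding mesh is active. We then take $I$ active-set steps, with no dilation or erosion. The next result justifies the joint tuning proposed in [9] in this setting.

**THEOREM 7.1.** *Let Assumption 1 hold. For every sufficiently large $K$ there are $I\in\mathbb N$ and $\bar h>0$ such that, if $h_0\le\bar h$, the last control on every mesh satisfies $\|u-u^*\|\le C(Kh_k)^{3/2}$.*

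**PROOF.** Take $\beta=1/3$ and $(K\bar h)^{2/3}\le1/K$. Then Theorem 5.2 applies on every mesh for $1/K\le\delta\le\delta_0$. We show by induction that the last set on each mesh is $(0,1/K)$-aligned. On the coarsest mesh this follows from Theorem 6.2. After prolongation, such a set is $(2,4/K)$-aligned for the new parameter.

Put $\delta_1=\min(\delta_0,1/(2C_*))$. The sequence $\tau_0=2$, $\tau_{i+1}=\tau_i^2/(1+\tau_i)$ tends to zero. Choose $I_1$ with $\tau_{I_1}\le\delta_1/2$, and let $K\ge8(3C_*)^{I_1}/\delta_1$. Each step multiplies $\delta$ by at most $3C_*$, so the set is $(0,\delta_1)$-aligned after $I_1$ steps. Every further step replaces $\delta$ by $\max(\delta/2,1/K)$. Thus $I=I_1+\lceil\log_2K\rceil$ steps suffice, and the error bound is (5.5). □

**7.2. A lower bound.** An active-set step can only release points that lie close to the current inactive set. The following statement is a counterpart, for (1.2), of the layer-by-layer peeling proved in [20] for the discrete obstacle problem.

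**PROPOSITION 7.2.** *Let $h\le\ell\le1/2$. Suppose that $\mathscr A$ contains a ball $B_R(x_0)\Subset\Omega$ on which $g\ge g_0>0$. Then the step yields $w>0$ and $|z|\le\epsilon$ on the concentric ball of radius $R-C\ell|\log\ell|$, where $C$ depends only on $g_0$ and the data.*

**PROOF.** After subtracting $-\alpha(b,Ab)$, the step solves (3.3) with $|f_1|+|f_2|\le C\epsilon^{-2}$. Lemma 3.1 therefore gives $|v|+|w|\le C\epsilon^{-4}$.

Fix $x$ in the smaller ball, and let $\psi(x')=\sum_i\cosh(\mu(x_i'-x_i)/\ell)$. For a small fixed $\mu>0$ we have $(1+\epsilon A_h)\psi\ge\psi/2$. Given $\gamma>0$, we can choose $r=C_\gamma\ell|\log\ell|$ so that $|v|+|w-g_0|\le\gamma\epsilon\psi$ on the boundary of $B_r(x)$. If the constant in the statement is large enough, (3.6) holds in this ball. Comparison gives first $|v|\le\gamma\epsilon\psi$ and then $w\ge g_0-C'\gamma\psi$ in $B_r(x)$, with $C'$ independent of $\gamma$. Since $\psi(x)=n$ and $z=-\epsilon v$, it remains to take $\gamma$ small. □

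**COROLLARY 7.3.** *Let Assumption 1 hold and let $h=0$.*

(a) *Suppose that the initial set contains a fixed neighbourhood of $\mathscr A^*$. For small fixed $\epsilon$, the unmodified method has $\|u-u^*\|\ge c$ during its first $c\,\epsilon^{-1/2}/|\log\epsilon|$ steps. Here $c$ depends on the neighbourhood.*

(b) *In the situation of Theorem 6.1, keep $\mathscr A_0$ and the sequence $\epsilon_k$, but put $\mathscr A_{k+1}=\Phi_{\epsilon_k}(\mathscr A_k)$. If $\epsilon_0$ is sufficiently small, then $u^k$ does not converge to $u^*$.*

**PROOF.** (a) The initial set contains a fixed ball with centre $x_0\notin\mathscr A^*$ on which $g\ge g_0>0$. By Proposition 7.2, $|y(x_0)-b(x_0)|\le\epsilon/\alpha$ during the stated number of steps. On the other hand, $y^*(x_0)<b(x_0)$, and $\|y-y^*\|_\infty\le C\|u-u^*\|$ by (P2).

(b) Write $\ell_k=\sqrt{\epsilon_k}$. By Theorem 5.2, $\mathscr A_1\supset\{\rho\le\ell_0\}$. So $\mathscr A_1$ contains a ball as in (a) of radius $c\ell_0$, with $g_0$ independent of $\ell_0$. Since $\sum_{k\ge1}\ell_k|\log\ell_k|=o(\ell_0)$ as $\ell_0\downarrow0$, Proposition 7.2 applies at its centre in every later step. Hence $y^k(x_0)\to b(x_0)\ne y^*(x_0)$. □

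## 8. Conclusions

For smooth data and a regular active set, the low regularity of the multiplier does not prevent superlinear convergence in function space. To pass from a fixed neighbourhood of $\mathscr A^*$ to accuracy $\epsilon^{3/4}$, the unmodified active-set method with the fixed parameter $\epsilon$ needs at least $c\,\epsilon^{-1/2}/|\log\epsilon|$ linear solves. Algorithm 1, started as in (6.1), needs $O(\log\log(1/\epsilon))$ solves of the same kind. For finite differences on a cube, this count is independent of the mesh up to one step, down to errors of order $h^{3/2}$.

The results are local. The thresholds $K$ and $\bar\epsilon$ depend on the data and are not explicit, and we count exact linear solves rather than arithmetic operations. We have not tested the method numerically. Active sets with lower-dimensional parts and unstructured finite element meshes are not covered. The proof also relies on the factorization (3.6), which is not available for the Moreau–Yosida regularization.

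## References

[1] S. Agmon, A. Douglis and L. Nirenberg, "Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions. I", *Comm. Pure Appl. Math.* **12** (1959) 623–727.

[2] E. L. Allgower, K. Böhmer, F. A. Potra and W. C. Rheinboldt, "A mesh-independence principle for operator equations and their discretizations", *SIAM J. Numer. Anal.* **23** (1986) 160–169.

[3] M. Avellaneda and F.-H. Lin, "Compactness methods in the theory of homogenization", *Comm. Pure Appl. Math.* **40** (1987) 803–847.

[4] M. Bergounioux and K. Kunisch, "Primal-dual strategy for state-constrained optimal control problems", *Comput. Optim. Appl.* **22** (2002) 193–224.

[5] M. Bergounioux and K. Kunisch, "On the structure of Lagrange multipliers for state-constrained optimal control problems", *Systems Control Lett.* **48** (2003) 169–176.

[6] E. Casas, "Control of an elliptic problem with pointwise state constraints", *SIAM J. Control Optim.* **24** (1986) 1309–1318.

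[7] M. Frey, *Shape calculus applied to state-constrained elliptic optimal control problems* (Ph.D. thesis, Universität Bayreuth, 2012).

[8] D. Gilbarg and N. S. Trudinger, *Elliptic partial differential equations of second order* (Springer, Berlin, 1977).

[9] M. Hintermüller, "Mesh independence and fast local convergence of a primal-dual active-set method for mixed control-state constrained elliptic control problems", *ANZIAM J.* **49** (2007) 1–38.

[10] M. Hintermüller, K. Ito and K. Kunisch, "The primal-dual active set strategy as a semismooth Newton method", *SIAM J. Optim.* **13** (2003) 865–888.

[11] M. Hintermüller and K. Kunisch, "Feasible and non-interior path-following in constrained minimization with low multiplier regularity", *SIAM J. Control Optim.* **45** (2006) 1198–1221.

[12] M. Hintermüller and W. Ring, "A level set approach for the solution of a state-constrained optimal control problem", *Numer. Math.* **98** (2004) 135–166.

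[13] M. Hintermüller, A. Schiela and W. Wollner, "The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control", *SIAM J. Optim.* **24** (2014) 108–126.

[14] M. Hintermüller, F. Tröltzsch and I. Yousept, "Mesh-independence of semismooth Newton methods for Lavrentiev-regularized state constrained nonlinear optimal control problems", *Numer. Math.* **108** (2008) 571–603.

[15] M. Hintermüller and I. Yousept, "A sensitivity-based extrapolation technique for the numerical solution of state-constrained optimal control problems", *ESAIM Control Optim. Calc. Var.* **16** (2010) 503–522.

[16] M. Hinze and C. Meyer, "Variational discretization of Lavrentiev-regularized state constrained elliptic optimal control problems", *Comput. Optim. Appl.* **46** (2010) 487–510.

[17] C. Kenig and C. Prange, "Uniform Lipschitz estimates in bumpy half-spaces", *Arch. Ration. Mech. Anal.* **216** (2015) 703–765.

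[18] G. F. Lawler, *Intersections of random walks* (Birkhäuser, Boston, 1991).

[19] C. Meyer, A. Rösch and F. Tröltzsch, "Optimal control of PDEs with regularized pointwise state constraints", *Comput. Optim. Appl.* **33** (2006) 209–228.

[20] I. P. A. Papadopoulos and M. Hintermüller, "Mesh-dependent iteration count growth in primal-dual active set strategies", Preprint, arXiv:2607.26622, 2026.

[21] A. Schiela, "An interior point method in function space for the efficient solution of state constrained optimal control problems", *Math. Program.* **138** (2013) 83–114.

[22] A. Schiela and M. Weiser, "Superlinear convergence of the control reduced interior point method for PDE constrained optimization", *Comput. Optim. Appl.* **39** (2008) 369–393.

[23] M. I. Vishik and L. A. Lyusternik, "Regular degeneration and boundary layer for linear differential equations with small parameter", *Uspekhi Mat. Nauk* **12** (5) (1957) 3–122.
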